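\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]

\title{A Short Proof of the Slepian--Wolf Theorem with Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice holds $X$ and Bob holds $Y$, two jointly distributed random variables with finitely many values. Kozachinskiy proved that interaction and public coins let Bob learn $X$ at an expected cost of $H(X|Y)+2\sqrt{H(X|Y)}+\log_2(1/\eps)+O(1)$ bits, with error probability at most $\eps\in(0,1)$ on every input pair in the support.

We give a self-contained proof in three short paragraphs, with $3$ in place of $O(1)$. Bob makes a code by truncating public random strings, and the error probability is at most the Kraft sum of this code. The candidates for $X$ are not divided into levels, and the error analysis does not involve the rounds. The rounds can therefore be rearranged freely. A random shift lowers the coefficient of $\sqrt{H(X|Y)}$ from $2$ to $\sqrt2+o(1)$, as $H(X|Y)\to\infty$.
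\end{abstract}

\section{Introduction}

Suppose that Alice has to tell Bob the value $x$ of a random variable $X$, and that Bob already knows the value $y$ of a correlated variable $Y$. If Alice knows $y$ too, she can use Shannon's code \cite{shannon}. The codeword of $x$ then has length $\lceil\log_2(1/\Pr[X=x|Y=y])\rceil$, which is less than $H(X|Y)+1$ on average. Slepian and Wolf \cite{sw} found that for many independent copies of $(X,Y)$ she can approach the rate $H(X|Y)$, with small error, without seeing $Y$.

With a single copy, Alice may not even know how long her message should be, and so we let Bob answer her. Orlitsky \cite{orlitsky} investigated the zero-error version of this problem. For error probability $\eps$, the sampling protocol of Braverman and Rao \cite{br} gives expected length $H(X|Y)+5\sqrt{H(X|Y)}+O(1+\log_2(1/\eps))$. Kozachinskiy \cite[Theorem 3.1]{koz}, building on a protocol of Bauer, Moran and Yehudayoff \cite{bmy}, reduced this to
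\begin{equation}\label{eq:koz}
H(X|Y)+2\sqrt{H(X|Y)}+\log_2\left(\frac1\eps\right)+O(1).
\end{equation}
Our purpose is to give a simpler proof of \eqref{eq:koz}.

The proof in \cite{koz} divides Bob's candidates into dyadic levels according to their probabilities and assigns the levels to stages of the protocol. It checks that Bob has enough hash bits by the stage at which a level is searched, bounds the error in terms of the sizes of the levels, and converts these sizes back into probabilities. The analyses in \cite{br} and in the work of Tyagi, Viswanath and Watanabe \cite{tvw} also go through the stages, with an error term for each one.

We go back to Shannon's code instead. Every candidate gets a public random string, and Bob cuts this string to the candidate's Shannon length plus $\lceil\log_2(1/\eps)\rceil$. Alice does not know where her codeword ends, but she can read it out until Bob stops her. An error requires a wrong codeword to be a prefix of her string. This event is determined before anyone speaks, and one inequality bounds its probability. The levels, their assignment to stages and the estimate of their sizes all disappear.

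The ingredients are not new. Sending hash bits until the receiver acknowledges appears in the work of Feder and Shulman \cite{fs} and of Yang and He \cite{yh}. Up to rounding and the omission of one initial reply, the messages in Section~\ref{sec:main} are those of \cite{koz}; what we simplify is the description of the decoder and the analysis. Prefixes of shared random strings are used as codewords by Juba, Kalai, Khanna and Sudan \cite{jkks}, in a one-way setting where the sender chooses the length. Bob's rule is also a noiseless form of the threshold decoder of Polyanskiy, Poor and Verd\'u \cite{ppv}. Blits \cite[Sections 4.5.2 and 6.2]{blits} adapted that decoder to periodic feedback and to side information. These last two works concern noisy channels and do not count the feedback bits.

In Section~\ref{sec:shift}, which is not needed for \eqref{eq:koz}, we apply the standard trick of a randomly shifted grid to the moments at which Bob speaks. This replaces the coefficient $2$ in \eqref{eq:koz} by $\sqrt2+o(1)$, as $H(X|Y)\to\infty$. It also gives a protocol with at most $4$ rounds on average in which the coefficient of $H(X|Y)$ is $3/2+o(1)$. For a constant expected number of rounds, that coefficient was $4$ in \cite{brody}, $3$ in \cite{koz}, and $2$ in the journal version of \cite{koz}.

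\section{Definitions}

\subsection{Information Theory}

Throughout, $X$ and $Y$ are jointly distributed on finite sets $\mathcal X$ and $\mathcal Y$. For a pair $(x,y)$ in the support of $(X,Y)$ we write
$$\ell(x|y)=\log_2\left(\frac{1}{\Pr[X=x|Y=y]}\right).$$
The conditional entropy $H(X|Y)$ is the expectation of $\ell(X|Y)$. In the proofs we abbreviate it to $H$.

\subsection{Communication Protocols}

We work in the model of \cite{koz}. A \emph{public-coin protocol} is a finite binary tree, each inner vertex of which belongs to one of the players. Both players see a finite-valued random variable $R$, independent of $(X,Y)$. Starting at the root, the owner of the current vertex sends a bit determined by $R$ and by his or her input, and this bit selects the next vertex. At a leaf Bob outputs an element of $\mathcal X$ determined by the leaf, his input and $R$.

The \emph{length} of an execution counts the bits of both players. A \emph{round} is a maximal run of bits sent by one player. The expected length and the expected number of rounds are taken over $X$, $Y$ and $R$.

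\section{One-shot Slepian--Wolf theorem from a random code}
\label{sec:main}

\begin{thm}\label{thm:main}
For all jointly distributed finite-valued $X,Y$ and every $\eps\in(0,1)$ there is a public-coin protocol such that:
\begin{itemize}
\item on each input $(x,y)$ in the support of $(X,Y)$, Bob's output differs from $x$ with probability at most $\eps$;
\item the expected length is at most
$$H(X|Y)+2\sqrt{H(X|Y)}+\log_2\left(\frac1\eps\right)+3.$$
\end{itemize}
\end{thm}

\noindent(For $\eps\ge1$ no communication is needed.)

\begin{proof}
\emph{Protocol.} Put $k=\lceil\log_2(1/\eps)\rceil$ and $h=\lfloor\sqrt H\rfloor+1$. The public coins give every $z\in\mathcal X$ an independent, uniformly random, long\footnote{Length $k+h+\max\lceil\ell(x|y)\rceil$, with the maximum over the support, suffices here and in Section~\ref{sec:shift}. On inputs outside the support the players give up if Alice's string runs out. Thus both $R$ and the tree are finite.} binary string $w_z$. For every $z$ with $\Pr[X=z|Y=y]>0$, Bob takes the first $k+\lceil\ell(z|y)\rceil$ bits of $w_z$ as the \emph{codeword} of $z$. Alice sends the bits of $w_x$ in order, pausing after bits number $k+h,\ k+2h,\ \dots$ At each pause Bob says, with one bit, whether the string he has received begins with a codeword. If it does, they stop, and he outputs any $z$ with such a codeword.

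\emph{Error.} Bob can output $z\ne x$ only if the codeword of $z$ is a prefix of $w_x$. Since $w_z$ and $w_x$ are independent, this has probability
$$2^{-k-\lceil\ell(z|y)\rceil}\le\eps\Pr[X=z|Y=y].$$
The sum over $z$ is at most $\eps$.

\emph{Length.} The codeword of $x$ is a prefix of $w_x$, so the players stop no later than at pause number $\lfloor\ell(x|y)/h\rfloor+1$. Hence they send at most
\begin{equation}\label{eq:length}
k+(h+1)\left(\frac{\ell(x|y)}{h}+1\right)
\end{equation}
bits. The expectation of \eqref{eq:length} is $k+H+H/h+h+1\le k+H+2\sqrt H+2$, and $k\le\log_2(1/\eps)+1$.
\end{proof}

\textit{Remark.} The bound \eqref{eq:length} holds for every outcome of the coins and for any positive integer $h$. About $\Pr[X=\cdot\,|Y=y]$ the argument uses only that it is a distribution known to Bob. So the same proof gives the bound for individual inputs in \cite[Lemma 3.1]{koz}. It also gives the constant-round result \cite[Theorem 4.1]{koz}: with $h=\lfloor H\rfloor+1$ the expected length is at most $2H+\log_2(1/\eps)+4$, and the expected number of rounds is at most $2(H/h+1)\le4$.

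\section{One-shot Slepian--Wolf theorem with random pauses}
\label{sec:shift}

In the protocol above Alice may run $h$ bits past the end of her codeword. Shifting the pauses at random halves this loss on average.

\begin{thm}\label{thm:shift}
For all jointly distributed finite-valued $X,Y$, every $\eps\in(0,1)$ and every positive integer $h$ there is a public-coin protocol such that:
\begin{itemize}
\item on each input $(x,y)$ in the support of $(X,Y)$, Bob's output differs from $x$ with probability at most $\eps$;
\item the expected length is at most
$$H(X|Y)+\frac{H(X|Y)}{h}+\frac h2+\log_2h+\log_2\left(\frac1\eps\right)+5;$$
\item the expected number of rounds is at most $2+2(H(X|Y)+1)/h$.
\end{itemize}
\end{thm}

\begin{proof}
Keep $k$, the codewords and Bob's rule. The public coins also choose a uniform $s\in\{0,\dots,h-1\}$. Alice announces $s$ in $\lceil\log_2h\rceil$ bits, so that the transcript determines whose turn it is. She then sends $w_x$, pausing after its bits number $k+s,\ k+s+h,\ k+s+2h,\ \dots$ The error bound in the proof of Theorem~\ref{thm:main} does not refer to the pauses, so it still holds.

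Fix $(x,y)$ in the support and let $j=\lceil\ell(x|y)\rceil$. The players stop no later than at the first pause whose position is at least $k+j$. That position is uniform in $\{k+j,\dots,k+j+h-1\}$, so Alice sends at most $\lceil\log_2h\rceil+k+j+(h-1)/2$ bits on average. Each of the $j$ positions $k,\dots,k+j-1$ is a pause with probability $1/h$, so Bob sends at most $j/h+1$ bits on average. There are two rounds for each bit of Bob. Both bounds follow, because the expectation of $j$ is at most $H+1$.
\end{proof}

The choice $h=\lfloor\sqrt{2H(X|Y)}\rfloor+1$ gives expected length at most
$$H(X|Y)+\sqrt{2H(X|Y)}+\frac12\log_2\bigl(H(X|Y)+1\bigr)+\log_2\left(\frac1\eps\right)+O(1).$$
The choice $h=\lceil H(X|Y)\rceil+1$ gives at most $4$ rounds on average and expected length at most
$$\frac32H(X|Y)+\log_2\bigl(H(X|Y)+1\bigr)+\log_2\left(\frac1\eps\right)+O(1).$$

\textit{Remark.} If the public coins may also choose the protocol tree, as in \cite{br}, Alice need not announce $s$. The terms with $\log_2(H(X|Y)+1)$ can then be deleted from both bounds.

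\begin{thebibliography}{13}

\bibitem{bmy}
{\sc Bauer, B., Moran, S., and Yehudayoff, A.}
\newblock Internal compression of protocols to entropy.
\newblock In {\em APPROX/RANDOM\/} (2015), LIPIcs 40, pp.~481--496.

\bibitem{blits}
{\sc Blits, N.}
\newblock {\em Rateless codes for finite message set}.
\newblock M.Sc. thesis, Tel Aviv University, 2012. arXiv:1201.5838.

\bibitem{br}
{\sc Braverman, M., and Rao, A.}
\newblock Information equals amortized communication.
\newblock In {\em FOCS\/} (2011), pp.~748--757. arXiv:1106.3595.

\bibitem{brody}
{\sc Brody, J., Buhrman, H., Kouck\'y, M., Loff, B., Speelman, F., and Vereshchagin, N.}
\newblock Towards a reverse Newman's theorem in interactive information complexity.
\newblock In {\em CCC\/} (2013), pp.~24--33.

\bibitem{fs}
{\sc Feder, M., and Shulman, N.}
\newblock Source broadcasting with unknown amount of receiver side information.
\newblock In {\em IEEE Information Theory Workshop\/} (2002), pp.~127--130.

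\bibitem{jkks}
{\sc Juba, B., Kalai, A.~T., Khanna, S., and Sudan, M.}
\newblock Compression without a common prior: an information-theoretic justification for ambiguity in language.
\newblock In {\em Innovations in Computer Science\/} (2011), pp.~79--86.

\bibitem{koz}
{\sc Kozachinskiy, A.}
\newblock On Slepian--Wolf theorem with interaction.
\newblock arXiv:1506.00617 (2015). Journal version: {\em Theory of Computing Systems 62\/} (2018). Statement numbers and comparisons of proofs refer to the arXiv version.

\bibitem{orlitsky}
{\sc Orlitsky, A.}
\newblock Average-case interactive communication.
\newblock {\em IEEE Transactions on Information Theory 38}, 5 (1992), 1534--1547.

\bibitem{ppv}
{\sc Polyanskiy, Y., Poor, H.~V., and Verd\'u, S.}
\newblock Feedback in the non-asymptotic regime.
\newblock {\em IEEE Transactions on Information Theory 57}, 8 (2011), 4903--4925.

\bibitem{shannon}
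{\sc Shannon, C.~E.}
\newblock A mathematical theory of communication.
\newblock {\em Bell System Technical Journal 27\/} (1948), 379--423, 623--656.

\bibitem{sw}
{\sc Slepian, D., and Wolf, J.~K.}
\newblock Noiseless coding of correlated information sources.
\newblock {\em IEEE Transactions on Information Theory 19}, 4 (1973), 471--480.

\bibitem{tvw}
{\sc Tyagi, H., Viswanath, P., and Watanabe, S.}
\newblock Interactive communication for data exchange.
\newblock arXiv:1601.03617 (2016).

\bibitem{yh}
{\sc Yang, E.-H., and He, D.-K.}
\newblock On interactive encoding and decoding for lossless source coding with decoder only side information.
\newblock In {\em IEEE International Symposium on Information Theory\/} (2008), pp.~419--423.

\end{thebibliography}

\end{document}
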